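# Firing statistics of a threshold-2 binding neuron with delayed inhibitory feedback: a derivation by regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binding neuron with threshold 2 is driven by a Poisson stream and inhibits itself through a feedback line that holds at most one impulse. For a delay shorter than the neuron's memory, Vidybida and Kravchuk found the exact probability density, mean and coefficient of variation of the output interspike intervals (ISI). We give a short, self-contained proof of these results under the same assumptions. The spike train is cut into independent cycles at the spikes that enter the line. While the line is occupied, the neuron fires at every second input, so the calculation reduces to the parity of a Poisson count. No integral equation is solved. The density is given by one finite sum for all ISI durations. The mean comes from the length of a cycle, and the second moment from the area under a sawtooth.

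**Keywords:** Binding neuron; Delayed inhibition; Poisson process; Regenerative process; Interspike intervals

## 1. Introduction

Some cortical interneurons make inhibitory synapses on themselves [2]. Such a neuron is the smallest circuit in which a transmission delay can shape the firing statistics. Vidybida and Kravchuk [11] solved a model of this circuit exactly. For the binding neuron (BN) with threshold 2, Poisson input and a delay shorter than the memory, they obtained the output ISI density, its mean and its coefficient of variation.

Their derivation follows the impulse in the feedback line from one spike to the next. Its remaining travel time forms a Markov chain, whose stationary distribution had been found from an integral equation in [9, 10]. The conditional ISI density and its moments are then integrated against that distribution.

The closest later work is by Vidybida and Shchur [12]. They extend this scheme to a class of neurons and express the moments through those without feedback. In particular, Eqs. (15) and (16) below appear there. Their proof solves a Volterra equation and then rearranges and evaluates the moment integrals. Shchur and Vidybida [5] treat renewal input. Under a smallness condition on the delay, they prove by contraction that the chain converges to a unique stationary distribution, which they write as a convolution series.

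In this paper the results of [11] are proved by looking at one whole passage of an impulse through the line. The general tools are classical: averaging over regeneration cycles [6, 1], and computing a second moment from the area under the age curve [4]. The little that is needed from them is proved below. The contribution is to apply them to this model, where they replace the transition density, the integral equation and the conditional moment calculations.

## 2. Methods

Time is measured in units of $1/\lambda$, where $\lambda$ is the input intensity. To restore ordinary units, replace $t,\tau,\Delta$ by $\lambda t,\lambda\tau,\lambda\Delta$, multiply densities by $\lambda$, and divide $n$-th moments by $\lambda^n$. We write $x_+=\max(x,0)$ and ignore coincidences of probability zero.

### 2.1. BN without feedback

The BN stores each input impulse for a time $\tau$. As soon as it holds two impulses, it fires and becomes empty. Let $X$ be the time an empty BN takes to fire. Its density $P^0$ and its first two moments $W_1^0,W_2^0$ are known [7, 8]. We derive them for completeness.

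Let $G_1,G_2,\dots$ be the successive waiting times for inputs, which are independent and exponential with mean 1. The first spike is caused by input number $k+1$ exactly when $G_2,\dots,G_k>\tau$ and $G_{k+1}\le\tau$.

The event that $j$ specified waiting times among the first $k+1$ exceed $\tau$ has probability $e^{-j\tau}$. Conditioning on it just adds $j\tau$ to $G_1+\dots+G_{k+1}$. Restricted to that event, this sum therefore has density $e^{-t}(t-j\tau)_+^k/k!$. Subtracting the case $j=k$ from the case $j=k-1$ gives

$$
P^0(t)=e^{-t}\sum_{k\ge1}\frac{(t-(k-1)\tau)_+^k-(t-k\tau)_+^k}{k!}. \tag{1}
$$

Two inputs in any window of length $\tau$ force a spike, so the tail of $X$ decays geometrically and its moments are finite. Write $X=G_1+Y$. Then $Y=G_2+\mathbf 1_{\{G_2>\tau\}}Y'$, where $Y'$ is a copy of $Y$ independent of $G_2$. Hence

$$
\mathsf EY=1+e^{-\tau}\mathsf EY,\qquad
\mathsf EY^2=2+2(1+\tau)e^{-\tau}\mathsf EY+e^{-\tau}\mathsf EY^2 .
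$$

Since $W_1^0=1+\mathsf EY$ and $W_2^0=2+2\mathsf EY+\mathsf EY^2$,

$$
W_1^0=\frac{2e^\tau-1}{e^\tau-1},\qquad
W_2^0=\frac{6e^{2\tau}+(2\tau-6)e^\tau+2}{(e^\tau-1)^2}. \tag{2}
$$

### 2.2. Feedback line action

A spike enters the feedback line if and only if the line is empty. After a time $\Delta$ it reaches the neuron, erases whatever is stored there, and disappears. As in [11], we assume

$$
0<\Delta<\tau. \tag{3}
$$

Let $T_1,T_2,\dots$ be the output ISIs. At the beginning of $T_i$ the neuron is empty, and the line holds an impulse with some time to live $S_i\in(0,\Delta]$. Given $S_i$, the future is independent of the past.

A *stationary regime* is one in which the distribution of $S_i$, and hence that of $(S_i,T_i)$, does not depend on $i$. In such a regime we write $(S,T)$ for this pair. We denote by $P^\Delta$, $W_n^\Delta$ and $c_v^\Delta$ the density, moments and coefficient of variation of $T$.

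### 2.3. Derivation outline

We prove that, under (3), *there is exactly one stationary regime, and its ISI density, mean and coefficient of variation are given by (11)–(13), (15) and (17), respectively.*

A *cycle* runs from a spike that enters the line to the next spike that does so. Every cycle starts with an empty neuron and a fresh impulse in the line. By the strong Markov property of the Poisson stream, the cycles are independent and identically distributed. With time counted from its start, a cycle has two phases.

1. During $[0,\Delta)$ no inhibition arrives and, by (3), no stored impulse expires. The neuron fires at every second input.
2. At time $\Delta$ the neuron and the line both become empty. The next spike ends the cycle. The wait for it is a copy of $X$, independent of the first phase.

Section 3 describes the first phase and converts sums over a cycle into stationary averages. Section 4 reads off the results.

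## 3. Main calculation

### 3.1. Number of spikes in a cycle

Let $N_x$ be the number of inputs in $(0,x]$. It is even with probability $e^{-x}\cosh x$ and odd with probability $e^{-x}\sinh x$. Let $\sigma_j$ be the arrival time of input number $2j$, with $\sigma_0=0$.

For $x\le\Delta$, the spikes in $[0,x]$ are the points $\sigma_j\le x$. Their mean number is

$$
U(x)=\sum_{j\ge0}\mathsf P(\sigma_j\le x)
=1+\mathsf E\left\lfloor \frac{N_x}{2}\right\rfloor
=1+\frac{x-e^{-x}\sinh x}{2}
=\frac{2x+3+e^{-2x}}{4}. \tag{4}
$$

The ISIs of the cycle begin precisely at the spikes in $[0,\Delta]$. Their number $K$ therefore has mean $U(\Delta)$, and we put

$$
a=\frac1{\mathsf EK}=\frac{4}{2\Delta+3+e^{-2\Delta}}. \tag{5}
$$

### 3.2. Averaging over a cycle

We claim that a unique stationary regime exists and that, for every measurable $\varphi\ge0$,

$$
\mathsf E\,\varphi(S,T)=a\,\mathsf E\sum_{i=1}^{K}\varphi(S_i,T_i), \tag{6}
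$$

where the sum is over one cycle.

For existence, start with $S_1=\Delta$ and consider the probability distribution $A\mapsto a\sum_i\mathsf P(i\le K,\ S_i\in A)$. The event $i\le K$ is determined by $S_1,\dots,S_i$. One step of the chain therefore replaces $S_i$ by $S_{i+1}$ in this expression. The result is unchanged, because $S_{K+1}=S_1=\Delta$.

Now let $0\le\varphi\le1$ and start from any time to live. Only finitely many ISIs precede the first cycle. Apply the strong law of large numbers to the sums of $\varphi$ over successive cycles and to their ISI counts. It shows that, almost surely, $n^{-1}\sum_{i\le n}\varphi(S_i,T_i)$ tends to the right side of (6) as $n$ runs through the ends of cycles. The partial sums are monotone, so the same limit holds for all $n$.

In a stationary regime, each of these averages has expectation $\mathsf E\varphi(S,T)$. Bounded convergence gives (6), and hence uniqueness. Scaling and monotone convergence extend (6) to all $\varphi\ge0$.

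### 3.3. Time since the last spike

For $x\le\Delta$, let $R_x\in[0,x]$ be the time elapsed at $x$ since the most recent spike. The window $[x-r,x]$ is free of spikes in two cases. Either it contains no input, or it contains exactly one input and $N_{x-r}$ is even. Thus

$$
\mathsf P(R_x>r)=e^{-r}+r\,e^{-x}\cosh(x-r),\qquad 0\le r<x. \tag{7}
$$

Integrating over $r$ gives

$$
\mathsf ER_x=1-e^{-x}+e^{-x}(\cosh x-1)=\tfrac12\left(3-4e^{-x}+e^{-2x}\right). \tag{8}
$$

Put $R=R_\Delta$. Letting $r\uparrow\Delta$ in (7) shows that $R$ has an atom of mass $(1+\Delta)e^{-\Delta}$ at $\Delta$. Differentiating (7) shows that on $(0,\Delta)$ it has density $e^{-r}h(r)$, where

$$
h(r)=\tfrac12(1+r)\left(1-e^{2(r-\Delta)}\right). \tag{9}
$$

The last ISI of the cycle equals $R+X$, with $R$ and $X$ independent.

## 4. Results

### 4.1. ISI probability density

The other ISIs of the cycle are the differences $\sigma_{j+1}-\sigma_j$ with $\sigma_{j+1}\le\Delta$. Each difference $\sigma_{j+1}-\sigma_j$ has density $te^{-t}$ and is independent of $\sigma_j$. When it equals $t$, it is counted exactly if $\sigma_j\le\Delta-t$. Summing over $j$ by (4), adding the last ISI and applying (6), we get

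$$
P^\Delta(t)=a\left[\,te^{-t}\,U(\Delta-t)\,\mathbf 1_{\{t<\Delta\}}+\mathsf E\,P^0(t-R)\right]. \tag{10}
$$

Substitute (1) and set $J_k(x)=\mathsf E\big[e^R(x-R)_+^k\big]/k!$. Then, for all $t>0$,

$$
\boxed{\;P^\Delta(t)=ae^{-t}\Big[\,t\,U(\Delta-t)\,\mathbf 1_{\{t<\Delta\}}
+\sum_{k\ge1}\big(J_k(t-(k-1)\tau)-J_k(t-k\tau)\big)\Big].\;} \tag{11}
$$

The sum is finite, since $J_k(x)=0$ for $x\le0$. For $x>0$, Section 3.3 gives

$$
J_k(x)=(1+\Delta)\frac{(x-\Delta)_+^k}{k!}+\int_0^{\min(x,\Delta)}\frac{(x-r)^k}{k!}\,h(r)\,dr .
$$

The functions

$$
H_j(r)=\frac12\left(\frac{r^j}{j!}+\frac{r^{j+1}}{(j+1)!}\right)-\frac{2+2r-j}{2^{j+2}}\,e^{2(r-\Delta)} \tag{12}
$$

satisfy $H_0=h$ and $H_{j+1}'=H_j$. Repeated integration by parts therefore yields

$$
J_k(x)=(1+\Delta)\frac{(x-\Delta)_+^k}{k!}
+\sum_{j=0}^{k}\left[\frac{(x-r)^{k-j}}{(k-j)!}\,H_{j+1}(r)\right]_{r=0}^{r=\min(x,\Delta)},\qquad x>0. \tag{13}
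$$

This gives the density in elementary functions on the whole half-line.

For example, when $t<\Delta$ the sum in (11) reduces to $J_1(t)=H_2(t)-tH_1(0)$, and

$$
P^\Delta(t)=\frac a2\,e^{-t}\left[\frac{t^3}{6}-\frac{t^2}{2}
+t\left(\Delta+\frac32+\frac{e^{-2\Delta}+e^{-2(\Delta-t)}}{4}\right)\right], \tag{14}
$$

as in [11]. The Appendix matches (11) with the formulas given there for the remaining domains.

All the $J_k$ in (11) are continuous, and $U(0)=1$. So $P^\Delta$ has exactly one discontinuity, a downward jump of height $a\Delta e^{-\Delta}$ at $t=\Delta$.

### 4.2. Properties of the ISI probability density

#### 4.2.1. Mean interspike interval

The ISIs of a cycle add up to its length $\Delta+X$. By (6),

$$
\boxed{\;W_1^\Delta=a\,(\Delta+W_1^0).\;} \tag{15}
$$

The output intensity is the reciprocal of the mean. In ordinary units it is

$$
\lambda_o^\Delta=\lambda\,
\frac{(2\lambda\Delta+3+e^{-2\lambda\Delta})(1-e^{-\lambda\tau})}
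{4\left(\lambda\Delta+2-(\lambda\Delta+1)e^{-\lambda\tau}\right)} .
$$

As $\lambda\to\infty$, this equals $\lambda/2-\lambda/(4\lambda\Delta+8)$ up to exponentially small terms. Hence $\lambda/2-\lambda_o^\Delta\to1/(4\Delta)$.

#### 4.2.2. Coefficient of variation

The graph of the time since the last spike is a sawtooth. An ISI of length $T_i$ contributes a triangle of area $T_i^2/2$. The area over the first phase is $\int_0^\Delta R_x\,dx$, and the area over the second is $RX+X^2/2$. Therefore

$$
\sum_{i=1}^K T_i^2=2\int_0^\Delta R_x\,dx+2RX+X^2 .
$$

Take expectations, using (6), (8) and the independence of $R$ and $X$. With $q=e^{-\Delta}$,

$$
W_2^\Delta=a\left[\,3\Delta-\tfrac72+4q-\tfrac12q^2+(3-4q+q^2)\,W_1^0+W_2^0\right]. \tag{16}
$$

Substituting (2), (5), (15) and (16) into $(c_v^\Delta)^2=W_2^\Delta/(W_1^\Delta)^2-1$ gives

$$
\boxed{\;(c_v^\Delta)^2=
\frac{(2\Delta+3+q^2)\,(b_1e^{2\tau}+2b_2e^{\tau}+b_3)}
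{8\left((\Delta+2)e^\tau-\Delta-1\right)^2}-1,\;} \tag{17}
$$

where

$$
b_1=6\Delta+17-8q+3q^2,\qquad
b_2=2\tau-6\Delta-8+4q-2q^2,\qquad
b_3=6\Delta+3+q^2 .
$$

The second factor in the numerator is the bracket in (16) multiplied by $2(e^\tau-1)^2$. The three coefficients $B_i$ in the formula of [11] are the expanded products $(2\Delta+3+q^2)\,b_i$. This completes the proof.

## 5. Discussion

The earlier derivations [11, 12] rest on the explicit distribution of the time to live. It was not needed above, but it follows at once. The spike at $\sigma_j$ leaves time to live $\Delta-\sigma_j$, so (6) gives $\mathsf P(S\ge s)=aU(\Delta-s)$ for $0<s\le\Delta$. Thus $S$ has an atom $a$ at $\Delta$ and density $\frac a2(1-e^{-2(\Delta-s)})$ below it. This is the solution of the integral equation of [9, 10].

The argument also explains the form of (15), which in [11, 12] emerges only after the integrations. It is the mean length of a cycle divided by the mean number of ISIs in a cycle.

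The output can be viewed as a renewal process that is restarted from time to time. Godrèche and Luck [3] study such processes with an external restarting clock. Here the clock is started by the output itself.

### 5.1. Conclusions

For the BN with threshold 2, Poisson input and $0<\Delta<\tau$, the exact ISI density, mean and coefficient of variation follow from the cycle identity (6) and the two parity calculations (4) and (7). The same proof shows that the stationary regime exists and is unique. It also shows that ISI frequencies along a single spike train converge almost surely to their stationary values, whatever the initial time to live. The numerical observations of [11], including those for higher thresholds and for the leaky integrate-and-fire neuron, are not addressed here.

## Appendix A

This appendix is not part of the proof. It converts (11) into the piecewise form printed in [11]. As there, $y_m$ denotes the analytic expression for $P^0$ on $[m\tau,(m+1)\tau]$.

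### A.1. The domains $m\tau+\Delta\le t\le(m+1)\tau$

Here every positive argument $x$ of a function $J_k$ in (11) is at least $\Delta$. In the integral for $J_k$, write $2h=1+(2h-1)$ and expand $(x-r)^k$ in the second part:

$$
J_k(x)=(1+\Delta)\frac{(x-\Delta)^k}{k!}+\frac{x^{k+1}-(x-\Delta)^{k+1}}{2(k+1)!}+\frac12\sum_{l=0}^kK_{kl}\,x^{k-l}.
$$

With $w=-2\Delta$, the coefficients are

$$
\begin{aligned}
K_{kl}&=\frac1{(k-l)!}\int_0^\Delta\frac{(-r)^l}{l!}\,(2h(r)-1)\,dr\\
&=\frac{1}{2^{l+2}(k-l)!}\left[\frac{(l+1)w^{l+2}}{(l+2)!}+\frac{w^{l+1}}{l!}
+(l-1)\Big(\sum_{i=0}^l\frac{w^i}{i!}-e^w\Big)\right].
\end{aligned}
$$

These are the $K_{kl}$ of [11], with powers of $w$ collected. Summing over $k$ and using (1) gives

$$
\begin{aligned}
P^\Delta(t)={}&a(1+\Delta)e^{-\Delta}y_m(t-\Delta)
+\frac a2\Big[e^{\tau}y_{m+1}(t+\tau)-e^{\tau-\Delta}y_{m+1}(t-\Delta+\tau)\Big]\\
&+\frac a2e^{-t}\left[\sum_{k=1}^{m+1}\sum_{l=0}^kK_{kl}\,(t-(k-1)\tau)^{k-l}
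-\sum_{k=1}^{m}\sum_{l=0}^kK_{kl}\,(t-k\tau)^{k-l}\right].
\end{aligned}
$$

This is the formula of [11], except that the arXiv text has $e^{\Delta-\tau}$ in place of $e^{\tau-\Delta}$. That sign is a misprint: the two terms with $y_{m+1}$ must cancel at $\Delta=0$ for the density to reduce to $P^0$.

### A.2. The domains $(m+1)\tau<t<(m+1)\tau+\Delta$

Put $x=t-(m+1)\tau\in(0,\Delta)$. Two more terms of (11) are now nonzero. They add $\frac a2e^{-t}\rho_m(x)$ to the preceding expression, where $\rho_m=2(J_{m+2}-J_{m+1})$. By (12) and (13),

$$
\begin{aligned}
\rho_m(x)={}&\frac{x^{m+4}}{(m+4)!}-\frac{x^{m+2}}{(m+2)!}\\
&+\frac{e^{-2\Delta}}{2^{m+4}}\left[\frac{(2x)^{m+2}}{(m+2)!}
+\sum_{l=0}^{m+1}(m-1-l)\frac{(2x)^l}{l!}-(m-1-2x)e^{2x}\right].
\end{aligned}
$$

This is the function $\rho_m^\Delta$ of [11]. The alternating binomial sums left unevaluated there equal $K_{m+3}=0$, $K_{m+4}=1/(m+4)!$, $D_0=(m-1)2^{-m-4}$, $D_1=-2^{-m-3}$, and $D_l=0$ for $l\ge2$.

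## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[2] A. Bacci, J.R. Huguenard, D.A. Prince, Functional autaptic neurotransmission in fast-spiking interneurons: a novel form of feedback inhibition in the neocortex, J. Neurosci. 23 (2003) 859–866.

[3] C. Godrèche, J.-M. Luck, Replicating a renewal process at random times, arXiv:2309.06997.

[4] S.M. Ross, *Stochastic Processes*, 2nd ed., Wiley, 1996.

[5] O. Shchur, A. Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process, Fluct. Noise Lett. (2022); arXiv:2110.11161.

[6] W.L. Smith, Regenerative stochastic processes, Proc. R. Soc. Lond. A 232 (1955) 6–31.

[7] A.K. Vidybida, Output stream of a binding neuron, Ukrainian Math. J. 59 (2007) 1819–1839.

[8] A.K. Vidybida, Output stream of binding neuron with instantaneous feedback, Eur. Phys. J. B 65 (2008) 577–584.

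[9] A.K. Vidybida, Output stream of binding neuron with delayed feedback, in: 14th International Congress of Cybernetics and Systems of WOSC, Wrocław, 2008, pp. 292–302; arXiv:1412.2622.

[10] A.K. Vidybida, K.G. Kravchuk, Output stream of binding neuron with delayed feedback, Eur. Phys. J. B 72 (2009) 279–287.

[11] A.K. Vidybida, K.G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, BioSystems 112 (2013) 224–232; arXiv:1107.3410.

[12] A. Vidybida, O. Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback, Fluct. Noise Lett. (2018); arXiv:1712.00359.
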